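# Anti-submarine deployment stays hard with N^δ extra frigates, unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the anti-submarine warfare game of Laan et al., an agent routes frigates through N cells to protect a high-value unit from an intruder who knows these routes. Computing an optimal deployment is known to be NP-hard. We show that the difficulty survives a polynomial enlargement of the fleet. There is a constant δ > 0 such that, unless NP = ZPP, no polynomial-time algorithm distinguishes instances where one frigate guarantees a total detection rate of √N from instances where N^δ frigates guarantee no detection at all. This holds without helicopters, for a stationary high-value unit and time-independent networks. When frigates move freely and can detect at a distance, the larger fleet may even occupy all but one of the useful positions at every moment, which is best possible. Assuming only P ≠ NP, we prove the same statements with 2^{(log N)^{1−ε}} in place of N^δ, for every fixed ε > 0.

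**Keywords**
Anti-submarine warfare, game theory, hardness of approximation, fleet size

## 1. Introduction

A commander who protects a high-value unit (HVU) against a submarine must decide how many ships to commit and how to route them. If good routes are difficult to compute, a natural remedy is to commit more ships. This paper asks how far extra ships can replace computation in anti-submarine warfare (ASW).

We study the game of Laan, Barros, Boucherie, Monsuur and Noordkamp [1], a time-dependent extension of the model of Brown et al. [2]. Their Theorem 2 states that its integer linear program is NP-hard to solve. The proof reduces set cover to the question whether one frigate can guarantee positive detection. Together with the inapproximability of set cover [3], this reduction tolerates a logarithmic number of frigates. It tolerates no more, because the greedy algorithm then succeeds.

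We raise this number to N^δ under a randomized reduction (Theorem 3), and to 2^{(log N)^{1−ε}} under a deterministic one (Theorem 4). Both results hold in each of two settings. In the first, frigates move freely and detect at a distance, as in the original reduction. In the second, frigates follow a directed network and detect only in their own cell.

Several related search problems have been studied. NP-hardness is known for the optimal searcher path problem [4] and for security games on layered graphs [5]. Chiarelli et al. [6] examine the capture radius that one patroller needs against an evader who knows the patrol.

When sensors are selected once and never move, blocking all routes is a label cut problem, closely related to the minimum monotone satisfying assignment problem [7, 8]. The published hardness factors that we know for these problems are subpolynomial, and rest on low-error probabilistically checkable proofs (PCPs) [9, 10]. Parameterized versions are treated by Marx [11], who creates a gap by hashing, and by Guruswami et al. [12].

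Such results do not directly apply to frigates, which can select different sensors at different times. Our reduction overcomes this with cyclically shifted channels that limit the benefit of changing the selection. It takes as input a monotone formula of bounded depth with a polynomial gap, which we construct without using a PCP theorem. Borrowed techniques are credited where they occur.

Section 2 describes the game and translates formulas into instances. Section 3 constructs the formulas. Section 4 gives the hardness results, and Section 5 concludes. Throughout, log denotes the base-2 logarithm.

## 2. The game with known frigate routes

### 2.1 Model description

There are N cells and times 0, …, T. We use no helicopters. Each frigate chooses its initial cell freely and then moves according to a matrix B^F. The intruder starts in a set C_S, moves according to B^I, and must reach a target cell by time T. We omit the fictive cell that [1] uses to encode the beginning and end of a route.

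A frigate in cell j detects an intruder in cell i at rate D^F_{ij}. The payoff is the sum of these rates over all frigates and all times along the intruder's route. Let V(k) be the maximum, over routes for k frigates, of the minimum payoff over the intruder's routes. This is the quantity optimized by program (8)–(19) of [1].

A *station* is a cell j with D^F_{ij} > 0 for some i. All our instances have one stationary target cell, time-independent movement matrices, rates in {0, 1}, and T < N. The intruder moves on an undirected graph and may wait. We distinguish two types.

- **Type A.** The intruder's graph is series–parallel, there are M stations outside it, and frigates can move between any two cells.
- **Type B.** Frigates follow a directed graph, and D^F is the identity matrix.

### 2.2 Formulas and lists

Consider finitely many *slots*, each with a finite alphabet of *symbols*. For every slot e and symbol a there is a Boolean variable [e, a]. A *K-list assignment* gives each slot a list of at most K symbols, and makes exactly the corresponding variables true. An *assignment* gives each slot one symbol.

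A *formula* is a tree of AND and OR gates whose leaves are variables or the constant false. Every gate has at least one input, and an empty disjunction denotes false. Enlarging the lists preserves the truth of a formula.

It is natural to represent AND by parallel passages, all of which must be blocked, and OR by consecutive passages, one of which must be blocked. This fails against a moving frigate.

**Example 1.** Let slot e have symbols 1, …, S, each with its own station. Let Ψ_a be a disjunction of S terms, of which the a-th is [e, a] and the others are false. Satisfying Ψ_1 ∧ … ∧ Ψ_S requires a list of size S. However, one frigate blocks the natural network by visiting station a while the intruder passes the a-th term.

### 2.3 Construction of the network

Let 2 ≤ M ≤ S be powers of two. Identify the symbols with elements of the field of size S, and the stations with strings of log M bits. Let ℋ be the family of S² maps that send a to the first log M bits of αa + β, indexed by field elements α, β.

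Suppose that one time step is reserved for each h ∈ ℋ. The fleet *signals* a if, for every h, station h(a) is occupied at the step reserved for h. This encoding follows the use of dispersers by Umans [13].

**Lemma 1.** *One freely moving frigate can signal any chosen symbol. A fleet of M − 1 frigates signals fewer than M² symbols.*

*Proof.* The first statement is immediate. Suppose that a set A of M² symbols is signalled. For random h, the values h(a), a ∈ A, are uniform and pairwise independent. The number mapped to a given station has mean M and variance less than M. By Chebyshev's inequality, that station is missed with probability less than 1/M. Hence some h maps A onto all M stations, and its step requires M frigates. ∎

**Theorem 1.** *Fix D ≥ 1. Let Φ have depth at most D, and let S bound its fan-ins and alphabet sizes. Put κ = ⌊2DM² ln S⌋ + 1. In time polynomial in S, one can construct an instance of either type such that:*

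1. *if an assignment satisfies Φ, then V(1) ≥ √N;*
2. *if V(M − 1) > 0, then a κ^{D+1}-list assignment satisfies Φ.*

*Proof.* **Normal form.** Give leaves level 0. By inserting gates and repeating inputs, arrange that Φ has level D, where every subformula of level j + 1 has the form

$$\Psi=\bigwedge_{r=0}^{S-1}\ \bigvee_{y=0}^{S-1}\Psi_{r,y}$$

with all Ψ_{r,y} of level j. Each level has at most S^{2D} OR gates. Discard unused slots. Give every OR gate its own new *pointer slot* with S symbols, and write e_r for the pointer slot of the r-th OR gate of Ψ.

Divide time into periods of length T_0 = 1 + S² · (number of slots). Label the T_0 − 1 interior times of each period by the pairs (e, h), in the same order in every period. Thus, in every period, the fleet signals a set of symbols for each slot.

**Passages.** A *passage* is a layered series–parallel graph with an entrance and an exit. Some interior cells are *exposed* to one station, which detects them at rate 1. All other rates are zero. A *lane* is a passage consisting of one path.

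Given the frigate routes, a passage is *closed at time t* if every intruder who enters at t and advances one layer per step is detected. A parallel composition of equally long passages is closed exactly when all its parts are closed. A series composition is closed exactly when some part is closed at its own entry time.

For each subformula Ψ of level j we build a passage G(Ψ) of length T_j = S^j T_0.

- G(false) is an unexposed lane.
- G([e, a]) consists of parallel lanes indexed by h ∈ ℋ. In lane h, the cell in the layer labelled (e, h) is exposed to station h(a). At the start of a period, this passage is closed exactly when a is signalled for e in that period.
- For Ψ of level j + 1, *section (r, y)* is the parallel composition of G(Ψ_{r,y}) and G([e_r, y]), the latter followed by an unexposed lane to reach length T_j. For c = 0, …, S − 1, *channel (r, c)* consists of the sections (r, c), (r, c + 1), …, (r, c + S − 1) in series, with the second index taken modulo S. Then G(Ψ) is the parallel composition of all S² channels.

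For type A, place R copies of G(Φ) in series, with R chosen below. The entrance is the start cell, the exit is the target, and T is the distance between them. To arrive in time, the intruder must advance at every step.

**Property 1.** Extend a satisfying assignment by letting each pointer name a true input of its gate, if there is one. Let the frigate signal this assignment in every period.

We claim that the passage of each true subformula is closed at the start of every period. This holds for variables. If Ψ is true and e_r names y, then section (r, y) is closed by induction. Every channel (r, c) contains this section, so G(Ψ) is closed. Consequently V(1) ≥ R.

**Property 2.** Fix routes for M − 1 frigates. We prove the following by induction on j.

> For every multiple t of T_0 with t + T_j ≤ T, there is one κ^{j+1}-list assignment that satisfies all subformulas of level j whose passages are closed at t.

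For j = 0, take the symbols signalled in the period starting at t. Lemma 1 bounds the lists by M² ≤ κ.

For the induction step, let 𝓛_σ be the list assignment for level j and time t + σT_j, where 0 ≤ σ < S. Suppose that Ψ has level j + 1 and that G(Ψ) is closed at t. Fix r. Each of the S channels (r, c) contains a closed section. There are therefore at least S pairs (σ, y) for which section (r, y) is closed at t + σT_j.

For fixed σ, every such y must be signalled for e_r in the period starting at t + σT_j. By Lemma 1, there are fewer than M² of them. Hence at least S/M² values of σ occur. For each of these, some G(Ψ_{r,y}) is closed, so 𝓛_σ satisfies the r-th OR gate of Ψ.

Choose κ values of σ independently and uniformly, and unite their lists. The probability that any of these OR gates, over all such Ψ, remains false is at most

$$S^{2D}(1-M^{-2})^{\kappa}<1.$$

Some choice therefore gives the required κ^{j+2}-list assignment.

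If the routes guarantee a positive payoff, then one of the R copies of G(Φ) is closed. The case j = D gives Property 2.

**Type B.** Let Λ be the number of cells in G(Φ). Subdivide every edge of the intruder's graph into Λ edges, and use horizon ΛT. Give the exposed cells of each original layer t distinct numbers ι ∈ {0, …, Λ − 1}. Move the exposure of cell ι forward by ι steps along its lane, to the new layer Λt + ι. Each layer now has at most one exposed cell.

Replace the stations by cells (a, t′), where a is a station and 0 ≤ t′ ≤ ΛT. A frigate can move from (a, t′) to (a, t′ + 1). It can also move to any (a′, t′ + 1) if Λ divides t′ + 1. Identify a cell in layer t′ that is exposed to a with (a, t′).

Every cell that has no outgoing frigate move so far leads only to a new absorbing cell, outside the intruder's graph. Replace the start cell by M copies, and let D^F be the identity.

A frigate starting in some (a, 0) behaves exactly like a frigate of the type A instance. Any other frigate meets the intruder at no positive time, since it is in a later layer or in the absorbing cell. With fewer than M frigates, some start cell is free at time 0. Hence V(k) is unchanged for k < M.

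**Size.** Both constructions have at most RP cells, where P is an explicit polynomial in S that does not depend on R. Choosing R = P gives R ≥ √N. ∎

## 3. Construction of the formulas

We now construct formulas for which it is hard to distinguish satisfiability by an assignment from unsatisfiability by lists of polynomial size.

Let L be a sufficiently large integer, and put

$$n=2^L,\qquad s=\lceil L/\log L\rceil .$$

Let F be a field of prime size q with L^{10} ≤ q ≤ 2L^{10}, and let ω generate its multiplicative group. Then L^s ≥ n and n^{10} ≤ q^s ≤ n^{O(1)}.

A family of formulas is *small* if its depth is bounded by an absolute constant and it can be written down, with all slots and alphabets, in time n^{O(1)}.

### 3.1 Commitments and linear tests

A *commitment for length B* consists of a set Z of keys, a set Y of digests, and a small family of formulas

$$\mathrm{Open}(z,y,p,\beta),\qquad z\in Z,\ y\in Y,\ 1\le p\le B,\ \beta\in F,$$

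with two properties.

- **Completeness.** For each x ∈ F^B there is an assignment under which every key z has a digest y with Open(z, y, p, x_p) true for all p.
- **Binding.** For every n-list assignment there is a key z such that, for all y and p, at most one β makes Open(z, y, p, β) true.

By padding, a commitment also serves for all smaller lengths. The pattern of committing and then opening a few entries comes from Kilian [14], although here binding follows from the list size and needs no cryptography.

A *linear test* on g ∈ F^B consists of n^{O(1)} affine equations and n^{O(1)} *look-ups*. A look-up is a slot e with alphabet F^s, together with linear forms λ_1, …, λ_s. A list assignment *passes* the test if some g solves the equations and, for every look-up, (λ_1(g), …, λ_s(g)) is in the list of e.

The next lemma plays the role of proof composition [15]. It uses the recursive splitting of Nepomnjaščiĭ [16].

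**Lemma 2.** *Given a commitment for length B ≤ L⁶, every nonempty linear test on F^B can be converted into a small formula with additional private slots, such that:*

1. *every assignment that passes the test extends to one that satisfies the formula;*
2. *every n-list assignment that satisfies the formula passes the test.*

*The first property uses only completeness of the commitment.*

*Proof.* Place a copy of the commitment on the private slots. Fix z and y. For a linear form λ(g) = Σ c_p g_p and an interval I, define Sum(λ, I, β) recursively.

If I = {p}, take the disjunction of Open(z, y, p, ξ) over all ξ with c_p ξ = β. Otherwise, split I into min(|I|, ⌈√L⌉) nearly equal intervals I_i, and put

$$\mathrm{Sum}(\lambda,I,\beta)=\bigvee_{\sum_i\beta_i=\beta}\ \bigwedge_i \mathrm{Sum}(\lambda,I_i,\beta_i).$$

There are at most 12 levels of splitting, and each disjunction has at most q^{⌈√L⌉} ≤ n inputs.

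Represent an equation λ(g) = β by Sum(λ, [1, B], β). Represent a look-up by

$$\bigvee_{a\in F^s}\Big([e,a]\wedge\bigwedge_{i=1}^s\mathrm{Sum}(\lambda_i,[1,B],a_i)\Big).$$

Let Θ(z, y) be the conjunction of all these formulas. The required formula is ⋀_z ⋁_y Θ(z, y), which is small.

For the first property, commit to a vector g that passes the test, and use its true partial sums. For the second, take a binding key z and a digest y with Θ(z, y) true. Let g_p be the unique value that can be opened at p, or 0 if there is none. By induction on I, the truth of Sum(λ, I, β) implies Σ_{p∈I} c_p g_p = β. Thus g satisfies all equations and look-ups. ∎

### 3.2 Short vectors

The first commitment is a hash tree [17] with a separate key at each height, as in Nisan's generator [18]. Its hash function uses a property of the hypercube: the edges between the two halves in any direction form a matching. This is related to the induced matchings of Ruzsa and Szemerédi [19].

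**Lemma 3.** *A commitment for length ⌊L(log L)^{5/2}⌋ can be constructed deterministically.*

*Proof.* Put b = ⌊(log L)/2⌋ and r = 2^b. Let ℓ be the least multiple of r that is at least 4L. Take a complete b-ary tree of height 4, with labels of ℓ bits at the leaves. Each leaf holds Ω(L/log L) elements of F. The leaves together hold Ω(L(log L)³) elements, which is enough to store x.

At height i ∈ {1, 2, 3, 4}, the children have labels of ℓ_i = 4^{i−1}ℓ bits. Let E_i be the field of size 2^{4ℓ_i/r}, and choose distinct α_a ∈ E_i for a ∈ {0, 1}^b. Read the label of child j as a polynomial P_j over E_i of degree less than r/4.

The key for this height is z^i = (z^i_a) ∈ E_i^r. Write a^j for a with bit j flipped. The parent's label is the vector y with

$$y_a=\sum_{j=1}^b P_j(\alpha_a)\,z^i_{a^j}.\tag{1}$$

It has 4ℓ_i bits. The full key is z = (z¹, …, z⁴), and the digest is the root label. Both have O(L) bits.

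Consider the edge from a node at height i to its child j. Create a slot for this edge and each value of

$$z^1,\dots,z^{i-1},\qquad (z^i_a)_{a_j=0}.\tag{2}$$

Its symbols are pairs (P, ρ), where P is a child label and ρ = (ρ_a)_{a_j=0} is a vector over E_i. Under key z, this symbol *explains* a parent label y if

$$y_a=P(\alpha_a)\,z^i_{a^j}+\rho_a\qquad\text{whenever }a_j=0.\tag{3}$$

To define Open(z, y, p, β), follow the four edges from the root to the leaf storing entry p, and use the slots selected by z. Call a sequence of four symbols *consistent* if the first explains y, each later one explains the child label in its predecessor, and the last child label stores β in the place of entry p. Take the disjunction, over consistent sequences, of the conjunction of their four variables. This family is small.

For completeness, give each slot the true label P_j, and let ρ_a be the sum of the other terms of (1). These depend only on x and (2), because flipping a bit other than j preserves a_j = 0.

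For binding, fix the lists and choose z uniformly. Fix an edge and condition on (2). This fixes the slot, while the values z^i_{a^j} in (3) remain independent and uniform. If listed symbols (P, ρ) and (P′, ρ′) with P ≠ P′ explain a common label, then

$$(P-P')(\alpha_a)\,z^i_{a^j}=\rho'_a-\rho_a$$

for all r/2 indices with a_j = 0. At least r/4 of the coefficients are nonzero. The probability of this event is therefore at most |E_i|^{−r/4} ≤ n^{−4}.

There are fewer than n edges and at most n² pairs per slot, so some key avoids all these events. Under this key, the digest determines at most one label at each successive node of a path. Hence at most one β can be opened. ∎

### 3.3 Long vectors

We need a list recovery bound for folded Reed–Solomon codes. The argument is that of Guruswami and Rudra [20], and we include it for our parameters.

**Lemma 4.** *For each nonzero τ ∈ F, let A_τ ⊆ F^s have size at most n. At most q^s polynomials g of degree less than L⁶ satisfy*

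$$\big(g(\tau),g(\omega\tau),\dots,g(\omega^{s-1}\tau)\big)\in A_\tau\qquad\text{for all }\tau\ne0 .$$

*Proof.* Since L^{2s} ≥ n² > n(q − 1), some nonzero polynomial Q(Y_0, …, Y_{s−1}) of degree less than L² in each variable vanishes on every A_τ. For g as in the statement, Q(g(X), …, g(ω^{s−1}X)) has q − 1 roots and degree less than sL⁸ < q − 1. It is therefore zero.

The polynomial X^{q−1} − ω is irreducible over F [20]. In the extension field it defines, X^q = ωX, and so g(ω^iX) = g(X)^{q^i}. Hence g is a root of Q(Y, Y^q, …, Y^{q^{s−1}}). As L² ≤ q, this univariate polynomial is nonzero and has degree less than q^s. Distinct polynomials g of degree less than L⁶ give distinct elements of the extension field. ∎

The next construction uses low-degree extensions and curves through prescribed points, as in [21]. Values at random points select a candidate from a list, as in Sudan, Trevisan and Vadhan [22]. The number of keys is reduced by Newman's sampling argument [23]. We use curves whose consecutive points overlap in all but one coordinate, so that polynomially many slots serve all curves.

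**Lemma 5.** *Let H ⊆ F with 2 ≤ |H| ≤ L, let 1 ≤ m ≤ s, and let B ≤ min(n, |H|^m). Put*

$$d=m(|H|-1),\qquad J=6s(d+1),\qquad \Delta=dJm .$$

*Then Δ < L⁶. From a commitment for length Δ + 1, a randomized polynomial-time construction produces a small family for length B that is always complete, and is binding with probability at least 1 − 1/n. Its completeness uses only completeness of the given commitment.*

*Proof.* We have d ≤ sL, so Δ ≤ 12s⁴L² < L⁶. Identify the positions 1, …, B with distinct points of H^m.

**Slots and keys.** Create a *window slot*, with alphabet F^s, for each sequence in F^{s+m−1}. These slots have W = q^{2s+m−1} = n^{O(1)} variables in total.

A *candidate key* is a tuple z = (z_1, …, z_{6s}) of points in (F \ H) × F^{m−1}. Let Z consist of W + L independent uniform candidate keys, and let Y = F^{6s}.

**Opening.** Given z and a position p, write uniquely

$$z_i=p+\theta_i v_i,$$

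where θ_i ∈ F and the first coordinate of v_i is 1. List the J points p + θv_i, for 1 ≤ i ≤ 6s and θ = 0, …, d, as w_0, …, w_{J−1}. Use the order of the pairs (i, θ) and keep repetitions. Since Jm < q − 1, there is a unique polynomial u of degree less than Jm with

$$\big(u(\omega^{jm}),\dots,u(\omega^{jm+m-1})\big)=w_j,\qquad 0\le j<J .$$

The polynomial u depends on p and the v_i, but not on the θ_i.

For a polynomial g of degree at most Δ, define polynomials g_1, …, g_{6s} of degree at most d by interpolation: g_i(θ) = g(ω^{jm}), where j is the index of (i, θ). They depend linearly on g.

Consider the following linear test on the coefficients of g. Its equations are

$$g_i(0)=\beta,\qquad g_i(\theta_i)=y_i,\qquad 1\le i\le 6s.\tag{4}$$

Its look-ups require, for every τ ≠ 0, that

$$\big(g(\tau),\dots,g(\omega^{s-1}\tau)\big)\ \text{ is listed in slot }\ \big(u(\tau),\dots,u(\omega^{s+m-2}\tau)\big).\tag{5}$$

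For z ∈ Z, let Open(z, y, p, β) be the formula of Lemma 2 for this test. Use separate private slots for each quadruple (z, y, p, β). There are n^{O(1)} quadruples, so the family is small.

**Completeness.** Extend x to a polynomial f in m variables with degree less than |H| in each. Its total degree is at most d. Give slot (u_0, …, u_{s+m−2}) the symbol

$$\big(f(u_i,\dots,u_{i+m-1})\big)_{i=0}^{s-1}.$$

For a key z, choose y_i = f(z_i). For a position p, choose

$$g(X)=f\big(u(X),u(\omega X),\dots,u(\omega^{m-1}X)\big).$$

This polynomial has degree at most Δ and satisfies (5). Moreover, g_i(θ) and f(p + θv_i) agree at d + 1 points, and hence everywhere. So (4) holds with β = x_p. Lemma 2 extends the assignment to the private slots of all these tests. The remaining private slots can be filled arbitrarily.

**Binding.** Fix an n-list assignment on the window slots. Call a candidate key *bad* if, for some y and p, the test is passed for two different values of β.

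Choose a candidate key uniformly, fix p, and condition on the v_i. The θ_i are then independent, and each is uniform on q − |H| values. The look-ups (5) are fixed, and by Lemma 4 at most q^s polynomials satisfy them.

Suppose that two of these, g and g′, solve (4) for the same y and different β. Then every g_i − g′_i is a nonzero polynomial of degree at most d that vanishes at θ_i. For a fixed pair, this has probability at most

$$\Big(\frac d{q-|H|}\Big)^{6s}\le q^{-3s}.$$

Summing over pairs and positions, a candidate key is bad with probability at most n q^{2s} q^{−3s} < 1/2.

There are at most 2^W list assignments on the window slots. The probability that one of them makes all keys in Z bad is at most 2^W · 2^{−(W+L)} = 1/n.

Outside this event, every n-list assignment has a key in Z that is not bad. By Lemma 2, a true opening formula implies that its test is passed, whatever the lists on the private slots. This key is therefore binding. ∎

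### 3.4 Complete formula

**Theorem 2.** *Let ψ be a 3-SAT instance with at most n variables and n clauses. In randomized time n^{O(1)}, one can construct a small formula Φ such that:*

1. *if ψ is satisfiable, then an assignment satisfies Φ;*
2. *if ψ is unsatisfiable, then with probability at least 1 − 2/n no n-list assignment satisfies Φ.*

*Proof.* Apply Lemma 5 with |H| = 2, m = ⌈6 log L⌉ and B = L⁶. Here Δ = O(L(log L)²), so Lemma 3 supplies the required commitment.

Apply Lemma 5 again with |H| = L, m = s and B = n. Since Δ < L⁶, the first application supplies the required commitment. The result is always complete, and is binding with probability at least 1 − 2/n.

Represent a literal by the pair (p, β) of its variable and the value in {0, 1} that makes it true. Put

$$\Phi=\bigwedge_{z}\ \bigvee_{y}\ \bigwedge_{\text{clauses }C}\ \bigvee_{(p,\beta)\in C}\mathrm{Open}(z,y,p,\beta).$$

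If ψ is satisfiable, commit to a satisfying vector. Conversely, suppose that the commitment is binding and that an n-list assignment satisfies Φ. Take a binding key and a digest for which every clause has an opened literal. These literals never give one variable two different values, so ψ is satisfiable. ∎

## 4. Results

### 4.1 A fleet of polynomial size

**Theorem 3.** *There are a constant δ > 0 and, for each of the types A and B, a randomized polynomial-time reduction with the following properties. It maps a 3-SAT instance ψ to an ASW instance of that type and an integer M with M − 1 ≥ N^δ.*

1. *If ψ is satisfiable, then V(1) ≥ √N.*
2. *If ψ is unsatisfiable, then V(M − 1) = 0 with probability at least 2/3.*

*For type A, M is the number of stations. Unless NP = ZPP, no polynomial-time algorithm distinguishes V(1) ≥ √N from V(M − 1) = 0.*

*Proof.* Choose n to be a sufficiently large power of two that is linear in the size of ψ. Construct Φ by Theorem 2, and let D be the constant bounding its depth. Let M be the largest power of two not exceeding n^{1/(2D+4)}. Apply Theorem 1 with a suitable S = n^{O(1)}. Then

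$$\kappa^{D+1}\le n^{(D+1)/(D+2)}\cdot O(\log n)^{D+1}\le n .$$

Properties 1 and 2 now follow from Theorems 1 and 2. Since N = n^{O(1)}, we have M − 1 ≥ N^δ for an absolute δ > 0.

A distinguishing algorithm, run on the output of the reduction, would always accept a satisfiable ψ. It would reject an unsatisfiable ψ with probability at least 2/3. Thus NP ⊆ coRP, which implies NP = ZPP. ∎

For type A, the number M − 1 cannot be increased. Keeping one frigate at each station detects everything that a single moving frigate could detect, so V(M) ≥ V(1).

The payoff of given frigate routes is computable by a shortest path calculation. Theorem 3 therefore also applies to finding routes. Unless NP = ZPP, no polynomial-time algorithm always achieves positive detection with ⌊N^δ⌋ frigates, even when it is promised that one frigate can achieve rate √N.

### 4.2 A deterministic reduction

**Theorem 4.** *Fix 0 < ε < 1. For either type, it is NP-hard under deterministic reductions to distinguish V(1) ≥ √N from V(M − 1) = 0, where M is given and M − 1 ≥ 2^{(log N)^{1−ε}}. For type A, M is the number of stations.*

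*Proof.* We use the theorem of Dinur et al. [9], restated as Theorem 1.5 in [10]. For η = 2^{−(log n)^{1−ε/2}}, it gives a nonadaptive PCP verifier for 3-SAT instances of size n. The verifier uses O(log n) random bits and a constant number c of queries, over an alphabet of size polynomial in 1/η. It has perfect completeness and soundness error η.

Take the proof positions as slots. For each random string, form the disjunction, over accepted answers, of the conjunction of the corresponding variables. Let Φ be the conjunction of these disjunctions. It has depth D = 3 and polynomial size, and a correct proof satisfies it.

If a K-list assignment satisfies Φ, choose a random symbol from each nonempty list and fill the other positions arbitrarily. The resulting proof is accepted with expected probability at least K^{−c}. For an unsatisfiable instance, this is impossible when K = ⌊η^{−1/c}/2⌋.

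Apply Theorem 1 with M the largest power of two not exceeding K^{1/10}. For large n we have κ⁴ ≤ K. Moreover, log M = Ω((log n)^{1−ε/2}) and log N = O(log n), which gives the bound on M. ∎

## 5. Conclusions

The NP-hardness of the ASW game persists when an algorithm receives many more frigates than the optimum needs and is asked only for positive detection. The fleet may grow by a factor N^δ unless NP = ZPP, and by a factor 2^{(log N)^{1−ε}} unless P = NP. For freely moving frigates that detect at a distance, no polynomial-time algorithm can always save even one ship relative to occupying every station, unless P = NP.

The constant δ from our proof is very small, and we have not determined its best value. Randomness enters only through the choice of keys in Lemma 5, so an explicit choice would give Theorem 3 under P ≠ NP. Finally, our instances use specially designed networks. Whether a small fleet enlargement suffices on the open rectangular grids used in the computations of [1] is left open here.
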